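# The Modified Multiplicative Update for Convex Quadratic Programming Has Worst-Case Dependence log²(1/ε) on Its Floor

Claude

*Autonomous unpublished manuscript*

**Abstract**—Katayama and Takahashi kept the variables in the multiplicative update of Sha *et al.* above a floor $\epsilon>0$, and proved convergence for strictly convex quadratic programs with this lower bound. We strengthen their theorem without changing the update. For every symmetric matrix with positive diagonal, either the objective values tend to $-\infty$ or the iterates converge linearly to a KKT point. For solvable convex problems we give an explicit iteration bound that involves no condition number. Suppose that the diagonal entries are of order one, and that the initial error and the $\ell_1$ norms of the initial point and of an optimal solution are $O(1)$. Then, for $\epsilon\le\delta\le1/2$, objective error $\delta$ is reached within $O(\delta^{-1}\log(1/\delta)\log^2(1/\epsilon))$ iterations. For all small $\epsilon$ and $\delta$, some strictly convex problem of this kind needs $\Omega(\delta^{-1}\log^2(1/\epsilon))$ iterations.

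## 1. Introduction

Multiplicative updates are simple methods for optimization over the nonnegative orthant. Lee and Seung [1] made them popular for nonnegative matrix factorization (NMF), and Sha *et al.* [2] derived one for quadratic programming (QP). Their analysis is delicate because a variable near zero can move very slowly even when its partial derivative is large. A standard remedy in NMF is to impose a positive floor $\epsilon$ on all variables [3, 4].

Katayama and Takahashi [5] applied this remedy to the update of Sha *et al.* and proved global convergence for positive definite matrices. They gave no rate, and left open the case without strict convexity. The rate matters for the choice of $\epsilon$: the floor must be small for the solution to be accurate, but the constants in general convergence theories deteriorate like a power of $1/\epsilon$.

We first remove convexity from their convergence theorem. For any symmetric matrix with positive diagonal, the iterates converge linearly unless the objective values diverge to $-\infty$. Our main result then shows that, for solvable convex problems at fixed scale and accuracy, the number of iterations is $O(\log^2(1/\epsilon))$. Finally, we prove that this order is attained in the worst case at every sufficiently small fixed accuracy.

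## 2. Modified Update Proposed by Katayama and Takahashi

The problem of interest is

$$\text{minimize } F(v)=\tfrac12v^{\mathrm T}Av+b^{\mathrm T}v\quad\text{subject to } v\ge 0, \tag{1}$$

where $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. Inequalities and absolute values of vectors are taken componentwise, and logarithms are natural. The following assumption is in force throughout.

**Assumption 1** *The matrix $A$ is symmetric and its diagonal entries are positive.*

Let $A^\pm_{ij}=\max(0,\pm A_{ij})$, $a^k=A^+v^k$ and $c^k=A^-v^k$. Given $\epsilon>0$ and $v^0\ge\epsilon\mathbf 1$, the update of [5] is

$$v_i^{k+1}=\max\left(\epsilon,\ \frac{-b_i+\sqrt{b_i^2+4a_i^kc_i^k}}{2a_i^k}\,v_i^k\right). \tag{2}$$

Assumption 1 gives $a_i^k>0$. For a positive semidefinite matrix, a positive diagonal is also necessary for (2) to be defined. The update is designed for the problem

$$\text{minimize } F(v)\quad\text{subject to } v\ge\epsilon\mathbf 1, \tag{3}$$

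whose KKT points are the feasible vectors with

$$Av+b\ge0,\qquad (Av+b)_i(v_i-\epsilon)=0\quad(i=1,\dots,n). \tag{4}$$

**Theorem 1 ([5])** If $A$ is positive definite, then the sequence generated by (2) has a limit point, and every limit point is the unique optimal solution of (3).

The proof minimizes an auxiliary function and uses the compactness of level sets. General results on such methods, for example those of Hong *et al.* [6], give an $O(1/k)$ rate for convex problems. Their constants involve the radius of a level set and Lipschitz constants of the gradient of the auxiliary function. Here the radius can be infinite. Moreover, the auxiliary function has curvature $(a_i^k+c_i^k)/v_i^k$ at $v^k$, which can be of order $1/\epsilon$. The error bound method of Luo and Tseng [7] gives linear convergence once the iterates are known to be bounded, but its constants depend on the same curvature.

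Other results concern different updates or special data. When $A$ and $-b$ have nonnegative entries, (2) without the floor is the image space reconstruction algorithm. Its convergence was proved by Eggermont [8], and its local rate was studied by Han *et al.* [9]. Xiao and Chen [10] studied another update for matrices with entries of both signs. Recently, Chen and So [11] proved convergence of bounded iterates of the entropic Bregman gradient method for relatively smooth subanalytic objectives. We know of no earlier iteration bound for (2) on general convex problems that is polylogarithmic in $1/\epsilon$.

## 3. Global Convergence and Iteration Complexity

The first result needs neither convexity nor bounded level sets.

**Theorem 2** For any $b$, $\epsilon>0$ and $v^0\ge\epsilon\mathbf 1$, exactly one of the following holds.

(a) $F(v^k)\to-\infty$.

(b) There are a KKT point $v^*$ of (3) and constants $C>0$ and $\sigma\in(0,1)$ such that $\|v^k-v^*\|_2\le C\sigma^k$ for all $k$.

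If $A$ is positive semidefinite, then (b) holds if and only if (3) has an optimal solution, and $v^*$ is then optimal.

The constants in (b) depend on the problem, $v^0$ and $\epsilon$. To state an explicit bound, put

$$\alpha_i=\sqrt{A_{ii}},\qquad \alpha=\min_i\alpha_i,\qquad \|x\|=\sum_i\alpha_i|x_i|.$$

**Theorem 3** Let $A$ be positive semidefinite. Let $u\ge\epsilon\mathbf 1$ and $R>0$ satisfy

$$\|v^0\|\le R,\quad \|u\|\le R,\quad F(v^0)-F(u)\le R^2,\quad b_i\ge-\alpha_iR\ \ (i=1,\dots,n). \tag{5}$$

For $0<\delta\le R^2$, define

$$\theta=1+\sqrt{\log\frac{R^2}{\delta}},\qquad X=6\theta\log\frac{23\,\theta R}{\alpha\epsilon},\qquad T(\delta)=\left\lceil\frac{X^2R^2}{\delta}\right\rceil .$$

Then $F(v^k)-F(u)\le\delta$ for all $k\ge T(\delta)$.

If $u$ is optimal, the last condition in (5) is automatic, because $-b_i\le(Au)_i\le\alpha_i\|u\|$. The dimension does not appear in $T(\delta)$, although feasibility of $v^0$ implies $n\le R/(\alpha\epsilon)$. Theorem 3 also gives a guarantee for the original problem.

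**Corollary 1** Let $A$ be positive semidefinite and let $\bar v$ be an optimal solution of (1). Suppose that $\|v^0\|+\|\bar v\|\le R$, $F(v^0)-F(\bar v)\le R^2$ and $0<\delta\le R^2$. Then, for $k\ge T(\delta)$,

$$F(v^k)-F(\bar v)\le\delta+\epsilon\mathbf 1^{\mathrm T}(A\bar v+b)+\tfrac12\epsilon^2\mathbf 1^{\mathrm T}A\mathbf 1 .$$

*Proof:* Take $u=\bar v+\epsilon\mathbf 1$. We have $\|u\|\le\|\bar v\|+\|v^0\|$, $F(u)\ge F(\bar v)$ and $-b\le A\bar v$, so (5) holds. Apply Theorem 3 and expand $F(u)$ around $\bar v$. □

Thus, for a fixed solvable convex problem (1) and a fixed $v^0>0$, the choice $\epsilon=\delta^2$ gives error at most $2\delta$ in $O(\delta^{-1}\log^3(1/\delta))$ iterations as $\delta\to0$.

The algorithm of [5] repeats (2) until the first $k\ge1$ for which

$$Av^k+b\ge-\delta_1\mathbf 1,\qquad |(Av^k+b)_i|\,(v_i^k-\epsilon)<\delta_2\quad(i=1,\dots,n), \tag{6}$$

where $\delta_1,\delta_2>0$. Its termination, proved there for positive definite $A$, can now be quantified.

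**Theorem 4** Let $A$ be positive semidefinite and let (5) hold with an optimal solution $u$ of (3). Put

$$\delta=\min\left\{R^2,\ \frac{\delta_1^2}{2\max_iA_{ii}},\ \frac{\delta_2}{8}\right\}.$$

Then (6) holds for some $k$ with $1\le k<2T(\delta)$.

Call an instance $(A,b,v^0)$ *normalized* if $A$ is positive semidefinite, $1\le A_{ii}\le3$ for all $i$, and (5) holds with $R=3$ and an optimal solution $u=v^*$ of (3).

**Theorem 5** There are absolute constants $\kappa,\epsilon_0>0$ with the following property. For every $0<\epsilon\le\epsilon_0$ and $0<\delta\le1/80$, there is a normalized instance with positive definite $A$ and $n=O(\log\log(1/\epsilon))$ such that

$$F(v^k)-F(v^*)>\delta\quad\text{and}\quad\min_i(Av^k+b)_i<-\delta$$

for all $k\le\kappa\,\delta^{-1}\log^2(1/\epsilon)$.

For each fixed $\delta\le1/80$, the worst-case number of iterations over normalized instances is therefore $\Theta(\log^2(1/\epsilon))$ as $\epsilon\to0$. The same holds for the stopping rule (6) with fixed $\delta_1\le1/80$ and fixed $\delta_2$. The hard instance depends on $\epsilon$ and $\delta$.

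## 4. Proof of Theorem 2

We begin with notation for one step, used in all the proofs. Let $v\ge\epsilon\mathbf 1$ be mapped to $v'$ by (2), and write

$$a=A^+v,\quad c=A^-v,\quad g=Av+b,\quad d=v'-v,\quad r_i=v_i'/v_i,\quad D=F(v)-F(v').$$

An index $k$ on a one-step quantity refers to the step from $v^k$ to $v^{k+1}$. Define

$$\lambda_i=a_ir_i+b_i-\frac{c_i}{r_i},\qquad s_i=(a_ir_i+c_i)\Big(1-\frac1{r_i}\Big)=\Big(\frac{a_i}{v_i}+\frac{c_i}{v_i'}\Big)d_i .$$

The fraction in (2) is the larger root of $a_it^2+b_it-c_i$. The number $r_i>0$ is at least this root, and equals it if $v_i'>\epsilon$. Hence

$$g=\lambda-s,\qquad\lambda\ge0,\qquad\lambda_i(v_i'-\epsilon)=0. \tag{7}$$

Let $P(x)=x^{\mathrm T}A^+x$ and $\psi(t)=\log t+1/t-1\ge0$. We use the nonnegative quantities

$$Q=\sum_i\frac{a_id_i^2}{v_i},\qquad H=\sum_ic_iv_i\psi(r_i),\qquad L=\lambda^{\mathrm T}(v-\epsilon\mathbf 1)=-\lambda^{\mathrm T}d .$$

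The first lemma is a quantitative form of the auxiliary function argument of [2, 5].

**Lemma 1** We have $D\ge Q/2+H+L$ and $\sum_i\alpha_i^2d_i^2\le P(|d|)\le Q\le2D$.

*Proof:* In $F(v')$, apply $r_ir_j\le(r_i^2+r_j^2)/2$ to the terms containing $A^+$, and $r_ir_j\ge1+\log r_i+\log r_j$ to those containing $A^-$. This gives

$$D\ge\sum_iv_i\Big[\tfrac12a_i(1-r_i^2)+c_i\log r_i+b_i(1-r_i)\Big].$$

After substituting $b_i=\lambda_i-a_ir_i+c_i/r_i$, the right-hand side becomes $Q/2+H+L$. Also,

$$P(|d|)=\sum_{i,j}A^+_{ij}v_iv_j|r_i-1||r_j-1|\le\sum_ia_iv_i(r_i-1)^2=Q .$$

The lower bound on $P(|d|)$ follows by keeping only its diagonal terms. □

The next lemma is a known consequence of polyhedral error bounds [7, 12], and we include a proof for completeness. It uses Hoffman's theorem [13]: for every matrix $B$ there is $\tau$ such that, whenever $Bx\le e$ is solvable, each point $x$ lies within Euclidean distance $\tau\|\max(0,Bx-e)\|_2$ of a solution.

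**Lemma 2** For every $f\in\mathbb R$ there are $\gamma,C>0$ with the following property. If $v\ge\epsilon\mathbf 1$ satisfies (4) with $b+q$ in place of $b$, and $|F(v)-f|\le\gamma$, then $|F(v)-f|\le C\|q\|_2^2$.

*Proof:* For $I\subseteq\{1,\dots,n\}$, let $S_I(q)$ be the set of $v$ satisfying

$$v\ge\epsilon\mathbf 1,\quad Av+b+q\ge0,\quad v_i=\epsilon\ \ (i\in I),\quad (Av+b+q)_i=0\ \ (i\notin I).$$

The set $\{q:S_I(q)\ne\emptyset\}$ is a projection of a polyhedron, so it is closed. There are finitely many $I$. Hence there is $\eta>0$ such that $S_I(q)\neq\emptyset$ and $\|q\|_2\le\eta$ imply $S_I(0)\ne\emptyset$.

For $v\in S_I(q)$ and $\bar v\in S_I(0)$, the vector $v-\bar v$ vanishes on $I$. Therefore

$$F(v)-F(\bar v)=\tfrac12(Av+A\bar v+2b)^{\mathrm T}(v-\bar v)=-\tfrac12q^{\mathrm T}(v-\bar v).$$

In particular, $F$ has a constant value $f_I$ on each nonempty $S_I(0)$. Choose $\gamma\in(0,1]$ so that $|f_I-f|\ge2\gamma$ whenever $f_I\ne f$.

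Now let $v$ and $q$ be as in the statement, so that $v\in S_I(q)$ for some $I$. If $\|q\|_2>\eta$, then $|F(v)-f|\le\eta^{-2}\|q\|_2^2$. Otherwise Hoffman's theorem gives $\bar v\in S_I(0)$ with $\|v-\bar v\|_2\le\tau\|q\|_2$, where $\tau$ depends only on $A$. By the choice of $\gamma$,

$$|F(v)-f|\le|F(v)-f_I|\le\tfrac12\tau\|q\|_2^2. \qquad\square$$

The remaining difficulty is that the iterates are not known to be bounded. Suppose that (a) fails. By Lemma 1, $F(v^k)$ decreases to a finite limit $f$. With $e_k=F(v^k)-f$, we have

$$\|d^k\|_2^2\le2D_k/\alpha^2\le2e_k/\alpha^2. \tag{8}$$

Thus $\sum_k\|d^k\|_2^2<\infty$. For $k>j$, the Cauchy–Schwarz inequality gives $\|v^k-v^j\|_2^2\le k\sum_{l\ge j}\|d^l\|_2^2$. Since $j$ is arbitrary, $\|v^k\|_2^2=o(k)$.

Put $q^k=s^k-Ad^k$. Then $Av^{k+1}+b+q^k=\lambda^k$, so $v^{k+1}$ satisfies (4) with $b+q^k$ in place of $b$. From $|s_i|\le(a_i+c_i)|d_i|/\epsilon$ and (8), we obtain

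$$\|q^k\|_2^2\le C_1(1+\|v^k\|_2^2)D_k$$

with $C_1$ independent of $k$. For large $k$, Lemma 2 now gives $e_{k+1}\le\beta_k(e_k-e_{k+1})$, where $\beta_k=CC_1(1+\|v^k\|_2^2)$. Equivalently,

$$e_{k+1}\le\frac{\beta_k}{1+\beta_k}\,e_k. \tag{9}$$

Eventually $\beta_k\le k/3$, and from then on $k(k+1)(k+2)e_k$ is nonincreasing. By (8), $\|d^k\|_2=O(k^{-3/2})$, so $v^k$ converges to some $v^*$.

It follows that $\beta_k$ is bounded. By (9) and (8), the quantities $e_k$, $\|d^k\|_2$ and $\|v^k-v^*\|_2$ decay geometrically. Since $q^k\to0$, the limit satisfies (4). This proves (b), which clearly excludes (a).

If $A$ is positive semidefinite, every KKT point is optimal, and the existence of an optimal solution excludes (a). Theorem 2 is proved. □

## 5. Proofs of Theorems 3 and 4

In this section $A$ is positive semidefinite. Entropy arguments for multiplicative methods [8, 14] rest on a telescoping sum of logarithms with fixed weights. For (2) we obtain such a sum with weights that change at every step. The floor limits the cost of a change to a logarithmic factor, an idea used by Herbster and Warmuth [15] for tracking a moving predictor. We bound the total change of the weights in terms of the accumulated objective error, and then solve the resulting inequality for that error.

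**Lemma 3** For every $x\in\mathbb R^n$,

$$x^{\mathrm T}Ax\le\|x\|^2,\qquad P(|x|)\le\|x\|^2,\qquad x^{\mathrm T}Ax\le2P(|x|).$$

If $x\ge0$, then $(A^\pm x)_i\le\alpha_i\sqrt{P(x)}$ for each $i$ and both signs.

*Proof:* The first two inequalities follow from $|A_{ij}|\le\alpha_i\alpha_j$. Since $|x|^{\mathrm T}A|x|\ge0$, we have $|x|^{\mathrm T}A^-|x|\le P(|x|)$. Hence $x^{\mathrm T}Ax\le|x|^{\mathrm T}(A^++A^-)|x|\le2P(|x|)$.

For the last claim, fix $i$ and a sign. Put $y_j=x_j$ if $A^\pm_{ij}>0$, and $y_j=0$ otherwise. Since $0\le y\le x$,

$$(A^\pm x)_i=|(Ay)_i|\le\alpha_i\sqrt{y^{\mathrm T}Ay}\le\alpha_i\sqrt{P(y)}\le\alpha_i\sqrt{P(x)}.\qquad\square$$

**Lemma 4** Let $w_i=\max(0,2c_i-b_i)$. For every $u\ge\epsilon\mathbf 1$,

$$F(v)-F(u)\le P(v)-P(v')+6D+2\|u\|\sqrt D+\sum_iu_iw_i\log r_i .$$

*Proof:* By (7) and $\lambda^{\mathrm T}(v-u)\le L$,

$$\begin{aligned}F(v)-F(u)&=g^{\mathrm T}(v-u)-\tfrac12(v-u)^{\mathrm T}A(v-u)\\&\le L+s^{\mathrm T}u-s^{\mathrm T}v-\tfrac12(v-u)^{\mathrm T}A(v-u).\end{aligned}\tag{10}$$

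We first estimate $s^{\mathrm T}u$, using $a_ir_i+c_i=\lambda_i+c_i+c_i/r_i-b_i$. If $r_i>1$, then $\lambda_i=0$ and this number is at most $w_i$. If $r_i\le1$, it is nonnegative and at least $2c_i-b_i$, hence at least $w_i$. In both cases,

$$s_i\le w_i(1-1/r_i)\le w_i\log r_i. \tag{11}$$

To estimate $s^{\mathrm T}v$, we use

$$(1-t)^2/t\le2\psi(t)\qquad(0<t\le1). \tag{12}$$

Indeed, the right side minus the left side is $2\log t+1/t-t$, which is nonincreasing and vanishes at $t=1$. Put $y_i=d_i/\max(1,r_i)$. From $s_iv_i=a_id_i+c_id_i/r_i$ we get

$$s_iv_i-2a_id_i+(a_i-c_i)y_i=\begin{cases}-a_id_i^2/v_i',&r_i\ge1,\\-c_iv_i(1-r_i)^2/r_i,&r_i<1.\end{cases}$$

By (12), the sum of the right-hand sides is at least $-Q-2H$. By Lemma 1, $2a^{\mathrm T}d=P(v')-P(v)-P(d)\ge P(v')-P(v)-Q$. Since $a-c=Av$, it follows that

$$-s^{\mathrm T}v\le P(v)-P(v')+2Q+2H+v^{\mathrm T}Ay. \tag{13}$$

Finally, $|y|\le|d|$, so Lemmas 1 and 3 give $y^{\mathrm T}Ay\le2Q$. Therefore

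$$v^{\mathrm T}Ay-\tfrac12(v-u)^{\mathrm T}A(v-u)\le u^{\mathrm T}Ay+\tfrac12y^{\mathrm T}Ay\le\|u\|\sqrt{2Q}+Q. \tag{14}$$

Insert (11), (13) and (14) into (10), and use $L+3Q+2H\le6D$ and $Q\le2D$. □

**Lemma 5** Under the hypotheses of Theorem 3, put $E_k=F(v^k)-F(u)$. If $E_N>\delta$, then $N\delta<X^2R^2$ and $P(v^N)\le X^2R^2$.

*Proof:* By monotonicity, $\delta<E_k\le R^2$ for $k\le N$. Define $Y\ge1$ and $V$ by

$$Y^2R^2=\max\Big\{R^2,\ \sum_{k<N}E_k,\ \max_{k\le N}P(v^k)\Big\},\qquad V=\sum_{k<N}\sqrt{D_k}.$$

Since $D_k/E_k=1-E_{k+1}/E_k\le\log(E_k/E_{k+1})$, the Cauchy–Schwarz inequality gives

$$V^2\le\Big(\sum_{k<N}E_k\Big)\Big(\sum_{k<N}\frac{D_k}{E_k}\Big)\le Y^2R^2\log\frac{R^2}{\delta}.$$

Hence

$$R+V\le\theta YR. \tag{15}$$

By (5) and Lemmas 1 and 3, the weights satisfy

$$0\le w_i^0\le3\alpha_iR,\qquad|w_i^{k+1}-w_i^k|\le2(A^-|d^k|)_i\le3\alpha_i\sqrt{D_k}.$$

Put $\Lambda=\log\frac{YR}{\alpha\epsilon}$ and $\mu_i^k=\log\frac{YR}{\alpha v_i^k}$. For $k\le N$ we have $\alpha\epsilon\le\alpha v_i^k\le\sqrt{P(v^k)}\le YR$, so $0\le\mu_i^k\le\Lambda$. Also $\log r_i^k=\mu_i^k-\mu_i^{k+1}$. For $t\le N$, summation by parts gives

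$$\sum_{k<t}w_i^k\log r_i^k=w_i^0\mu_i^0-w_i^t\mu_i^t+\sum_{k<t}(w_i^{k+1}-w_i^k)\mu_i^{k+1}\le3\alpha_i\Lambda(R+V).$$

Now sum Lemma 4 over $k<t$. Using $P(v^0)\le R^2$, $\sum_{k<t}D_k\le R^2$ and (15), we obtain

$$\sum_{k<t}E_k+P(v^t)\le7R^2+2RV+3\Lambda R(R+V)\le(7+3\Lambda)\theta YR^2 .$$

This holds for all $t\le N$, both terms on the left are nonnegative, and the right-hand side exceeds $R^2$. The definition of $Y$ thus yields $Y\le(7+3\Lambda)\theta$.

On the other hand, $\log x\le x-1$ gives

$$\Lambda\le\frac{Y}{6\theta}-1+\log\frac{6\theta R}{\alpha\epsilon}.$$

Combining these two inequalities, we find

$$Y\le6\theta\log\frac{6e^{4/3}\theta R}{\alpha\epsilon}<X .$$

Both claims follow, because $N\delta\le\sum_{k<N}E_k$. □

Lemma 5 shows that $E_N>\delta$ implies $N<T(\delta)$. This proves Theorem 3.

*Proof of Theorem 4:* Write $T=T(\delta)$. Since $R\ge\alpha\epsilon$, we have $X>18$. Hence $T>324$ and $R\le\sqrt{T\delta}/18$.

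Let $t$ be the smallest positive index with $E_t\le\delta$. Then $t\le T$ and $P(v^{t-1})\le T\delta$. The latter follows from Lemma 5 if $t>1$, and from (5) if $t=1$. As $u$ is optimal, $\sum_{j\ge t}D_j\le\delta$. So there is $k$ with $t\le k<t+T$ and $D_k\le\delta/T$. We verify (6) at this $k$.

If $g_i^k<0$, increasing $v_i^k$ by $-g_i^k/A_{ii}$ keeps feasibility and lowers $F$ by $(g_i^k)^2/(2A_{ii})$. This decrease is at most $E_k\le\delta$, so $g_i^k\ge-\delta_1$.

Next, $v^k\le v^{t-1}+\sum_{j=t-1}^{k-1}|d^j|$ and $D_{t-1}\le R^2$. Lemmas 1 and 3 and the Cauchy–Schwarz inequality give

$$a_i^k+c_i^k\le2\alpha_i\big(\sqrt{T\delta}+\sqrt2R+\sqrt{2T\delta}\big)\le5\alpha_i\sqrt{T\delta}.$$

At step $k$, it follows from (7), (12) and $\alpha_i|d_i|\le\sqrt{2D}$ that

$$|g_i|(v_i-\epsilon)\le L+|s_i|v_i\le L+2H+(a_i+c_i)|d_i|\le\frac{2\delta}{T}+5\sqrt2\,\delta<8\delta\le\delta_2.\qquad\square$$

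## 6. Proof of Theorem 5

We construct a problem in which two variables must rise from $\epsilon$ to about $1/2$. Other variables first grow to size of order $\log(1/\epsilon)$ and enlarge the denominator in the update of these two. Their logarithms then increase by only $O(\delta/\log(1/\epsilon))$ per step.

We will use the following bounds, valid at every step:

$$-\frac{g_i}{a_i+c_i}\le r_i-1\le\frac{\max(0,-g_i)}{a_i}. \tag{16}$$

To see them, write (7) as $(a_i+c_i/r_i)(r_i-1)=\lambda_i-g_i$, and recall that $r_i>1$ forces $\lambda_i=0$. If $g_i<0$, then $r_i>1$ and $r_i-1=-g_i/(a_i+c_i/r_i)$. If $g_i\ge0$, then $r_i\le1$ and $(a_i+c_i)(1-r_i)\le g_i$. Both cases give (16).

Let $m$ be the largest integer with $3072\cdot16^m\le\log\frac1{8\epsilon}$, and choose $\epsilon_0$ so small that $m\ge1$. Put

$$K=16^m,\qquad p=8\delta\le\tfrac1{10},\qquad K_l=8^{-l}K,\qquad p_l=2^{-l}p\qquad(l=0,\dots,m).$$

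Then $K_l\ge2$ and $\epsilon K\le1/8$. The $n=2m+4$ variables are $z^+,z^-$ and $x_l^+,x_l^-$ for $l=0,\dots,m$. Let $F=\Phi-\Phi(0)$, where

$$\begin{aligned}\Phi={}&\tfrac12(z^+-z^-)^2+\tfrac12\sum_{l=0}^m\big(x_l^+-x_l^-+2^{-l}(z^+-z^-)\big)^2\\&+\tfrac12p\,(z^++z^--1)^2+\tfrac12\sum_{l=0}^mp_l\Big(\frac{x_l^++x_l^-}{K_l}+z^++z^--1\Big)^2 .\end{aligned}$$

The initial point is $z^\pm=\epsilon$ and $x_l^\pm=2^{-l}/8$, which is feasible because $\epsilon K\le1/8$.

The linear parts of the $n$ squared expressions are linearly independent, so $A$ is positive definite. Its diagonal entries lie between $1$ and $7/3+3p<3$. Also $\|v^0\|\le3$ and $\Phi(v^0)\le3p/2$.

Comparison with the feasible point $z^\pm=1/2$, $x_l^\pm=\epsilon$ gives

$$0\le\Phi(v^*)\le p\epsilon^2. \tag{17}$$

Thus, at $v^*$,

$$|z^++z^--1|\le\sqrt2\,\epsilon,\qquad x_l^++x_l^-\le\sqrt2\,\epsilon\,(1+2^{l/2})K_l .$$

Summing gives $\|v^*\|\le\sqrt3\,(1+\sqrt2\epsilon+4\epsilon K)\le3$. The instance is therefore normalized.

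Exchanging the superscripts $+$ and $-$ preserves $F$ and $v^0$. So the two members of each pair remain equal, and we denote their values by $z$ and $x_l$. The row of $A$ belonging to $x_l^+$ has four nonzero entries: $\pm1+p_l/K_l^2$ in the columns $x_l^\pm$, and $\pm2^{-l}+p_l/K_l$ in the columns $z^\pm$. For this variable,

$$a\ge x_l,\qquad a+c=2x_l+2^{1-l}z,\qquad g=\frac{p_l}{K_l}\Big(\frac{2x_l}{K_l}+2z-1\Big). \tag{18}$$

For the variable $z^+$,

$$a_z\ge\sum_l2^{-l}x_l,\qquad g_z=p(2z-1)+\sum_lp_l\Big(\frac{2x_l}{K_l}+2z-1\Big)\ge-3p. \tag{19}$$

**Lemma 6** If $z^j\le1/8$ for all $j<k$, then for every $l$,

$$\min\Big\{\frac{2^{-l}}8+\frac{kp_l}{16K_l},\ \frac{K_l}8\Big\}\le x_l^k\le\frac{K_l}2 .$$

*Proof:* The claim holds for $k=0$. Suppose that $x=x_l^k$ satisfies it and $z^k\le1/8$, and write $x'=x_l^{k+1}$. Then $x\ge2^{-l}/8$, so $2x\le a+c\le4x$ in (18). The upper bound in (16) gives

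$$x'-x\le\frac{2p_l}{K_l^2}\Big(\frac{K_l}2-x\Big)\le\frac{K_l}2-x .$$

Now use the lower bound in (16). If $x\le K_l/4$, then $g\le-p_l/(4K_l)$, so $x'\ge x+p_l/(16K_l)$. If $x>K_l/4$, then $g\le2p_lx/K_l^2$ gives $x'\ge(1-p_l/K_l^2)x\ge K_l/8$. In either case the claim holds at $k+1$. □

**Lemma 7** For all $k\le2K^2/p$, we have $z^k\le1/8$.

*Proof:* Put $t_l=2K_l^2/p_l=2\cdot32^{-l}K^2/p\ge1$. We use induction on $k\le t_0$, and assume $z^j\le1/8$ for all $j<k$. For such $j$, Lemma 6 and (19) show that

$$a_z^j\ge16^{-l}K/8\qquad\text{whenever } j\ge t_l .$$

For $l=m$ this bound holds without the condition $j\ge t_l$, since $a_z^j\ge x_0^j\ge1/8$.

Assign to each $j<k$ the largest $l\in\{0,\dots,m-1\}$ with $j<t_l$. The preceding bound, applied to $l+1$, gives $a_z^j\ge16^{-l}K/128$. At most $\lceil t_l\rceil\le2t_l$ indices are assigned to $l$. By (16), (19) and $\log r\le r-1$,

$$\log\frac{z^k}{\epsilon}\le\sum_{j<k}\frac{3p}{a_z^j}\le3p\sum_{l=0}^{m-1}2t_l\,\frac{128\cdot16^l}{K}=1536K\sum_{l=0}^{m-1}2^{-l}\le\log\frac1{8\epsilon}.$$

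Hence $z^k\le1/8$. □

Let $k\le2K^2/p=K^2/(4\delta)$. Lemma 7 and (17) give

$$F(v^k)-F(v^*)\ge\tfrac9{32}p-p\epsilon^2>\delta .$$

By Lemma 6, $x_l^k\le K_l/2$, so (19) gives

$$g_z^k\le-\tfrac34p+\tfrac14\sum_lp_l\le-\tfrac14p<-\delta .$$

Finally, the maximality of $m$ implies $K>\frac1{49152}\log\frac1{8\epsilon}$. Therefore $K^2/(4\delta)\ge\kappa\,\delta^{-1}\log^2(1/\epsilon)$ for an absolute constant $\kappa>0$. Theorem 5 is proved. □

## 7. Conclusion

For any symmetric matrix with positive diagonal, the update of Katayama and Takahashi converges linearly whenever its objective values stay bounded below. This settles the extension beyond strict convexity posed in [5]. On normalized convex instances and at any fixed accuracy $\delta\le1/80$, its worst-case iteration count has order exactly $\log^2(1/\epsilon)$. For $\epsilon\le\min(\delta,\epsilon_0)$, our upper and lower bounds differ by a factor $O(\log(1/\delta))$. Whether this factor is necessary remains open.
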